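# Dimension-free derivative-based upper-bounds of Shapley effects and total dependent sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent inputs, a Poincaré inequality splits into one derivative-based upper-bound per input, and this makes screening possible in any dimension. We establish such a splitting for dependent inputs. We construct dependency models and matrix weights $W_j(x)$, determined by the input law alone, such that the gradient energy weighted by $W_j$ bounds the total dependent sensitivity index of the $j$-th input, and hence its Shapley effect. The sum of the $d$ weights has a dimension-free bound for well-conditioned log-concave laws, for strongly log-concave inputs under a budget constraint, and for Gaussian mixtures with bounded centres. All the important inputs can then be retained using a number of gradient evaluations that does not depend on $d$. For strongly log-concave laws, the underlying conditional inequality is optimal within a factor four. For Gaussian inputs we obtain a bound that is attained. Two counterexamples show that neither the classical derivative-based measures nor the Rosenblatt dependency models have this property.

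## 1. Introduction

Consider a model $f:\mathbb R^d\to\mathbb R$ evaluated at a random vector $X$, and let $\Sigma$ be the variance of $f(X)$. For independent inputs, the Sobol' indices and the Shapley effect of $X_j$ satisfy $S_j\le Sh_j\le S_{T_j}$ [2]. One-dimensional Poincaré inequalities add $S_{T_j}\le C_j\,\mathbb E[(\partial_jf)^2]/\Sigma$ [3, 4, 5]. One sample of gradients gives all these bounds, and their sum is at most $\max_jC_j\,\mathbb E|\nabla f|^2/\Sigma$. Hence only a limited number of them can be large, whatever $d$ is.

For non-independent inputs, Shapley effects remain meaningful [6, 7], but they are expensive to compute (see [8] for recent work). Lamboni [1] proved that the dependent sensitivity indices (DSIs) bracket them: $DS_j\le Sh_j\le DS_{T_j}$. He also gave upper-bounds of $DS_{T_j}$ and left a sharp inequality open. His bounds see the model through one number per block of dependent inputs, namely the largest component of a gradient. They therefore cannot tell which inputs of a block matter for a given model.

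Other results do not fill this gap. The weighted Poincaré inequalities of Heredia [9] bound the indices of whole independent blocks. The Gaussian inequalities of Zahm et al. [10] control the error of ridge approximations. A Poincaré inequality for $X$ does bound every $DS_{T_j}$, but by the same quantity for all $j$. The difficulty is to share one Poincaré inequality among $d$ dependent inputs without losing a factor that grows with $d$.

This paper provides such a sharing. For instance, let $X$ have a smooth density $e^{-V}$ with $\nabla^2V\succeq\alpha I$ and $\partial_{jj}V\le\beta$. We construct dependency models and weights such that, for every smooth $f$,

$$
DS_j\le Sh_j\le DS_{T_j}\le\frac1\Sigma\,\mathbb E\big[\nabla f(X)^TW_j(X)\nabla f(X)\big],\qquad \sum_{j=1}^dW_j(x)\preceq\frac{4\beta}{\alpha^2}\,I .
$$

The construction uses Föllmer's process [11] in the form of Eldan's stochastic localization [12]. Driving two such processes by one Brownian motion goes back to [12] (see also [13]), and our Jacobian estimate is that of Mikulincer and Shenfeld [14]. The new step compares the processes obtained by conditioning on the different inputs through one common Jacobian, so that their effects can be summed pointwise.

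Section 2 recalls the indices and builds the dependency models. Section 3 gives the upper-bounds, their optimality and the counterexamples. Section 4 treats the Gaussian case, and Section 5 concludes.

## General notation

The vector $X$ has law $\mu$ and a bounded density $\rho$. For $u\subseteq[d]:=\{1,\dots,d\}$, we write $X_u=(X_k,\,k\in u)$. For $u\ne[d]$, put

$$p_u:=\frac1d\binom{d-1}{|u|}^{-1}.$$

If $j\notin u$, this is the probability that $u$ is the set of predecessors of $j$ in a uniformly random order.

The symbol $\mathbb V$ denotes a variance or a covariance matrix, $\preceq$ the order of symmetric matrices, $\|\cdot\|$ the operator norm, and $\operatorname{diag}$ the diagonal part of a matrix. A model is *smooth* if it is locally Lipschitz and $f,\nabla f\in L^2(\mu)$. We assume $\Sigma>0$. Statements about conditional laws hold for almost every conditioning value. The letters $c,C$ without indices denote positive absolute constants.

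## 2. Dependency models and dependent sensitivity indices

### 2.1. Dependent sensitivity indices and Shapley effects

Let $j\notin u$. A *dependency model* (DM) for $(u,j)$ consists of innovations $Z$, independent of $X$, and a map $r_{u,j}$ such that $r_{u,j}(x_u,x_j,Z)$ has the law of $X$ given $(X_u,X_j)=(x_u,x_j)$. The DMs of [1] have this property. We allow $Z$ to be an infinite sequence, and we do not require the remaining inputs to be generated one at a time.

Write $X_j=q(X_u,Z_j)$, with $q$ the conditional quantile function. The equivalent representation

$$g_{u,j}:=f\big(r_{u,j}(X_u,q(X_u,Z_j),Z)\big)$$

is a function of three independent blocks $X_u$, $Z_j$ and $Z$. Following [1], define

$$
\sigma^{fo}_{u,j}:=\mathbb V\big[\mathbb E[g_{u,j}\mid Z_j]\big],\qquad \sigma^{tot}_{u,j}:=\mathbb E\big[\mathbb V[g_{u,j}\mid X_u,Z]\big],
$$

$$
DS_j:=\frac1\Sigma\sum_{u\not\ni j}p_u\,\sigma^{fo}_{u,j},\qquad DS_{T_j}:=\frac1\Sigma\sum_{u\not\ni j}p_u\,\sigma^{tot}_{u,j}.
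$$

We treat all the inputs as one group. The Shapley effect is

$$
Sh_j:=\frac1\Sigma\sum_{u\not\ni j}p_u\Big(\mathbb V\big[\mathbb E[f\mid X_{u\cup j}]\big]-\mathbb V\big[\mathbb E[f\mid X_u]\big]\Big).
$$

In the Hoeffding decomposition of $g_{u,j}$, the difference in parentheses is the main effect of $Z_j$ plus its interaction with $X_u$. So the bracket of [1] holds for every choice of DMs:

$$DS_j\le Sh_j\le DS_{T_j}.\tag{1}$$

The total index depends on that choice, whereas $Sh_j$ does not.

### 2.2. Tilted laws

Fix a positive definite matrix $\Gamma$. For $t\ge0$, a *tilted law of level $(u,t)$* is a probability measure

$$
\nu(dx)\propto\exp\Big(y^T\Gamma^{-1}x-\frac t2x^T\Gamma^{-1}x\Big)\,\mu(dx\mid X_u=x_u),\qquad y\in\mathbb R^d.
$$

Denote its mean by $m_u(x_u,t,y)$ and its covariance by $C_u(x_u,t,y)$. For $j\notin u$, put

$$K_{u,j}(x_u,t,y):=\mathbb V_\nu\big[\mathbb E_\nu[X\mid X_j]\big].$$

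Thus $\theta^TK_{u,j}\theta$ is the first-order variance of $X_j$, under $\nu$, for the linear model $\theta^Tx$.

**Assumption (A).** The tilted laws exist and, for some $b\ge0$,

$$C_u\preceq\omega(t)\,\Gamma,\qquad\omega(t):=\frac1{1+t}+\frac b{(1+t)^2}.$$

We call $\mu$ *strongly log-concave* if $\rho(x)\exp(x^T\Gamma^{-1}x/2)$ is log-concave. Convex constraints on the inputs are allowed. The Brascamp–Lieb inequality [15] then gives (A) with $b=0$.

Let $\eta$ be the smallest constant such that all the tilted laws satisfy

$$\sum_{j\notin u}K_{u,j}\preceq\frac{\eta}{1+t}\,\Gamma.\tag{2}$$

This constant involves only linear models. It is finite because $K_{u,j}\preceq C_u$, and it is a variant of the spectral independence constant of [16].

### 2.3. Föllmer dependency models

Let $B$ be a Brownian motion with covariance $\Gamma$, independent of $X$. Since $\nabla_ym_u=C_u\Gamma^{-1}$ is bounded, the equation

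$$Y_t=\int_0^tm_u(x_u,s,Y_s)\,ds+B_t\tag{3}$$

has a unique solution for each path of $B$.

We use the classical innovation theorem [17]. Let $\xi_t:=tX+B'_t$, where $B'$ is another such Brownian motion. Then:

- given $X_u$ and $(\xi_s)_{s\le t}$, the law of $X$ is the tilted law of level $(u,t)$ with $y=\xi_t$;
- the process $\xi_t-\int_0^tm_u(X_u,s,\xi_s)\,ds$ is a Brownian motion with covariance $\Gamma$, independent of $X_u$.

Therefore the solution of (3) with $x_u=X_u$ satisfies $(X_u,Y)\stackrel d=(X_u,\xi)$. Since $\xi_t/t\to X$, the limit

$$R_u(x_u,B):=\lim_{t\to\infty}Y_t/t$$

exists and has the law of $X$ given $X_u=x_u$. The *Föllmer DM* is $r_{u,j}:=R_{u\cup j}$ with $Z=B$.

To define the weights, let $M_u(t,s)$ solve

$$\partial_sM_u(t,s)=C_u(X_u,s,\xi_s)\,\Gamma^{-1}M_u(t,s),\qquad M_u(t,t)=I.$$

**Lemma 1.** *Under (A), for $s\ge t$,*

$$\big\|\Gamma^{-1/2}M_u(t,s)\Gamma^{1/2}\big\|\le e^b\,\frac{1+s}{1+t}.$$

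*The limit $J_u(t):=\lim_{s\to\infty}M_u(t,s)/s$ exists almost surely, and its rows indexed by $u$ vanish.*

*Proof.* See Appendix A. □

The weights are

$$
W_{u,j}(x):=2\int_0^\infty(1+t)^{3/2}\,\mathbb E\big[J_u(t)\,K_{u,j}(X_u,t,\xi_t)\,J_u(t)^T\,\big|\,X=x\big]\,dt,\qquad W_j:=\sum_{u\not\ni j}p_uW_{u,j}.\tag{4}
$$

They are positive semi-definite and do not involve $f$.

## 3. Main results

### 3.1. Upper-bounds of total indices and Shapley effects

**Theorem 1.** *Assume (A), use the Föllmer DMs, and put $\Lambda:=4\eta e^{2b}$.*

*(i) Every smooth model satisfies $\sigma^{tot}_{u,j}\le\mathbb E[\nabla f^TW_{u,j}\nabla f]$. Consequently,*

$$DS_j\le Sh_j\le DS_{T_j}\le U\!B_j:=\frac1\Sigma\,\mathbb E\big[\nabla f(X)^TW_j(X)\nabla f(X)\big].$$

*(ii) For $\mu$-almost every $x$ and every $u$,*

$$\sum_{j\notin u}W_{u,j}(x)\preceq\Lambda\Gamma,\qquad\sum_{j=1}^dW_j(x)\preceq\frac\Lambda2\big(\Gamma+\operatorname{diag}\Gamma\big)\preceq\Lambda\|\Gamma\|\,I.$$

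*(iii) Whatever the value of $\eta$,*

$$\frac1d\sum_{j=1}^d\mathbb E\operatorname{Tr}\big(\Gamma^{-1}W_j(X)\big)\le4(1+b)e^{2b}.$$

*Proof.* See Appendix B. □

The next result bounds $\Lambda$ independently of $d$ for three kinds of dependence.

**Theorem 2.** *Assumption (A) holds in the following cases.*

*(a) $\rho=e^{-V}$, where $V\in C^\infty(\mathbb R^d)$, $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and $\operatorname{diag}\nabla^2V\preceq\kappa\nabla^2V$. One can take $\Gamma=I/\alpha$ and $b=0$, and then $\eta\le\kappa$.*

*(b) $\rho(x)\propto\psi(x_1+\dots+x_d)\prod_ke^{-V_k(x_k)}$, where $\psi$ is log-concave and integrable, and each $V_k:\mathbb R\to(-\infty,\infty]$ is $\alpha$-strongly convex. One can take $\Gamma=I/\alpha$ and $b=0$, and then $\eta\le2$.*

*(c) $X=A+\sigma N$, where $|A|\le R$ and $N$ is an independent standard Gaussian vector. One can take $\Gamma=\sigma^2I$ and $b=R^2/\sigma^2$, and then $\eta\le(1+b)e^{4b}$.*

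*Proof.* See Appendix C. □

In (a), $\kappa=1$ for independent inputs, and $\kappa=\beta/\alpha$ is admissible whenever $\partial_{jj}V\le\beta$ for all $j$. No sparsity or smallness of the correlations is required. Case (b) includes hard constraints $a_1\le\sum_kx_k\le a_2$, and the laws in (c) may be multimodal.

Conditional expectations are unchanged by strictly increasing transformations of the individual inputs. Composing the DMs and the model with such transformations extends the results to any law with one of these copulas, provided the composed model is smooth.

**Corollary 1 (screening).** *In the setting of Theorem 1, let $X^{(1)},\dots,X^{(N)}$ be independent copies of $X$. Put*

$$\widehat{U\!B}_j:=\frac1{N\Sigma}\sum_{i=1}^N\big(\nabla f^TW_j\nabla f\big)(X^{(i)}),\qquad\mathcal D:=\frac{\Lambda\|\Gamma\|}\Sigma\big(\mathbb E|\nabla f|^4\big)^{1/2}.$$

*Then $\mathbb E\sum_j(\widehat{U\!B}_j-U\!B_j)^2\le\mathcal D^2/N$. The set $\{j:\widehat{U\!B}_j\ge\varepsilon/2\}$ has expected size at most $2\mathcal D/\varepsilon$. If $N\ge4\mathcal D^2/(\delta\varepsilon^2)$, then with probability at least $1-\delta$ it contains every input whose Shapley effect or total DSI is at least $\varepsilon$.*

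*Proof.* The numbers $\nabla f^TW_j\nabla f$ are non-negative, and their sum is at most $\Lambda\|\Gamma\||\nabla f|^2$. This bounds the sum of their squares, which gives the first claim. It also gives $\sum_jU\!B_j\le\mathcal D$. The other two claims follow from Markov's inequality. □

Apart from the common normalization $\Sigma$, a plain sample of gradients is all that is needed from the model. The dimension does not appear in $N$.

### 3.2. Optimality

Let $\mu$ be strongly log-concave. Call $L$ *admissible* if the following holds for every tilted law $\nu$ of level $(u,t)$. There are DMs of any kind, and weights $A_j(x)$ for $j\notin u$, such that for all smooth models with input law $\nu$,

$$\sigma^{tot}_{u,j}\le\mathbb E_\nu[\nabla f^TA_j\nabla f],\qquad\sum_{j\notin u}A_j(x)\preceq\frac L{1+t}\,\Gamma.$$

**Corollary 2.** *The infimum $L^*$ of the admissible constants satisfies $\eta\le L^*\le4\eta$.*

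*Proof.* For $f=\theta^Tx$ and any DM, $\sigma^{tot}_{u,j}\ge\theta^TK_{u,j}\theta$. Summing over $j$ gives $L\ge\eta$.

Conversely, tilt $\mu$ by $(t,y)$ and take $\Gamma/(1+t)$ as the reference matrix. A further tilt of level $t'$ is a tilt of $\mu$ of level $t''$, where $1+t''=(1+t)(1+t')$. The new law therefore satisfies (A) with $b=0$, and (2) with the same $\eta$. The proof of Theorem 1, run conditionally on $X_u$, shows that $4\eta$ is admissible. □

So linear models are the worst case up to a factor four, and no other DM improves on the Föllmer DM by more than that factor.

### 3.3. Why the classical constructions do not suffice

Let $\mathcal C$ be the class of smooth densities $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$. On this class, Theorems 1 and 2 give

$$\sum_jU\!B_j\le24\,\mathbb E|\nabla f|^2/\Sigma.\tag{5}$$

**Theorem 3.** *(a) For $r\ge1$ and $d=2^r+r+1$, there are a law in $\mathcal C$ and $2^r$ smooth models $f_s$ with the following properties.*

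- *The law of $(f_s,|\partial_1f_s|,\dots,|\partial_df_s|)(X)$ does not depend on $s$.*
- *$\mathbb E|\nabla f_s|^2/\Sigma\le Cr$.*
- *There are distinct inputs $j(s)$ such that $Sh_{j(s)}(f_s)\ge c/r^2$.*

*(b) For even $n\ge2$ and $d=n^2+n$, there are a law in $\mathcal C$ and a smooth model with $\mathbb E|\nabla f|^2/\Sigma\le Cn$ for which $n^2$ inputs satisfy*

$$Sh_j\le U\!B_j\le C/n,\qquad DS^{\mathrm{Ros}}_{T_j}\ge c.$$

*Here $DS^{\mathrm{Ros}}_{T_j}$ uses the Rosenblatt DMs, which generate the remaining inputs by conditional quantiles in increasing order of their labels.*

*Proof.* See Appendix D. □

In (a), consider any valid bound that sees the model only through its variance and through norms of its partial derivatives. This covers the classical measures $\mathbb E[(\partial_kf)^2]$ and sup-norms. At the threshold $c/r^2$, such a bound must retain all but $r+1$ inputs. By (5), ours retains $O(\log^3d)$ of them.

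Part (b) shows that (5) fails by a factor of order $\sqrt d$ for the Rosenblatt total indices themselves. It therefore fails for every upper-bound of those indices.

## 4. An analytical test case

Let $X\sim\mathcal N(0,\Gamma)$, with $\Gamma$ positive definite and otherwise arbitrary. Let $\Gamma_u$ be the covariance of $X$ given $X_u$, and put

$$Q_u:=\Gamma_u\Gamma^{-1},\qquad\ell_{u,j}:=\Gamma_ue_j\big/\sqrt{(\Gamma_u)_{jj}}.$$

Then $Q_u^2=Q_u$, $Q_u\ell_{u,j}=\ell_{u,j}$ and $\ell_{u,j}\ell_{u,j}^T=\Gamma_u-\Gamma_{u\cup j}$. The tilted laws are Gaussian, and

$$C_u=\frac{\Gamma_u}{1+t},\qquad K_{u,j}=\frac{\ell_{u,j}\ell_{u,j}^T}{1+t},\qquad M_u(t,s)=I-Q_u+\frac{1+s}{1+t}\,Q_u.$$

Equation (4) gives $W_{u,j}=4\ell_{u,j}\ell_{u,j}^T$. Telescoping along a random order gives $\sum_jW_j=4\Gamma$.

Here the factor four can be removed. For $v=u\cup j$ and $a=\mathbb E[X\mid X_v=x_v]$, we have $m_v=a+Q_v(y-ta)/(1+t)$. Hence $Y_t-ta$ does not depend on $x_v$. Writing the innovation $Z_j$ as a standard Gaussian variable, the Föllmer DM is $\ell_{u,j}Z_j$ plus a function of $(X_u,B)$. The Gaussian Poincaré inequality in $Z_j$ yields

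$$
Sh_j\le DS_{T_j}\le\frac1\Sigma\operatorname{Tr}\Big(G_j\,\mathbb E[\nabla f\nabla f^T]\Big),\qquad G_j:=\sum_{u\not\ni j}p_u(\Gamma_u-\Gamma_{u\cup j}),\qquad\sum_jG_j=\Gamma.
$$

Both inequalities are equalities for every linear model, including the non-degenerate test cases of [1].

Finally, take unit variances and a common correlation $\varrho\in[0,1)$, and put $\lambda=1+(d-1)\varrho$. For $f=\sum_kx_k$ we have $\Sigma=d\lambda$ and $\mathbb V[\mathbb E[f\mid X_j]]=\lambda^2$. Theorem 2(a) applies with $\alpha=1/\lambda$ and $\kappa=\lambda/(1-\varrho)$, while this model forces $\eta\ge\lambda$. Letting $d\to\infty$ with $\lambda$ fixed shows that the bound $\eta\le\kappa$ cannot be improved.

## 5. Conclusion

We have completed the chain $DS_j\le Sh_j\le DS_{T_j}$ with derivative-based upper-bounds whose sum is controlled as it is for independent inputs. This gives dimension-free screening for log-concave, constrained and multimodal families of input laws. The counterexamples show that it could not be obtained from the classical derivative-based measures or from the Rosenblatt DMs.

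Two questions remain open. First, $\eta$ is necessary for the conditional inequalities of Corollary 2, but it disappears after averaging over $u$ in the Gaussian case and in Theorem 1(iii). We do not know whether it can be removed from the bound on $\sum_jW_j$ for all strongly log-concave laws. Second, the weights require no model runs, but we have not analysed the cost of computing them for non-Gaussian laws.

## Appendix A. Proof of Lemma 1

Put $\tilde C=\Gamma^{-1/2}C_u\Gamma^{-1/2}$ and $\tilde M=\Gamma^{-1/2}M_u\Gamma^{1/2}$, so that $\partial_s\tilde M=\tilde C\tilde M$. Let $P$ be the orthogonal projection onto $\Gamma^{-1/2}\{x:x_u=0\}$, and let $n=d-|u|$ be its rank. By (A), $0\preceq\tilde C\preceq\omega P$. Grönwall's lemma gives

$$\|\tilde M(t,s)\|\le a(s):=\exp\int_t^s\omega\le e^b\,\frac{1+s}{1+t}.$$

The matrix $(I-P)\tilde M$ is constant, and $a(s)/s$ converges. So it suffices to show that $\Psi:=P\tilde M/a$ converges. We have $\partial_s\Psi=(\tilde C-\omega P)\Psi$ and $\|\Psi\|\le1$, hence

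$$\|\partial_s\Psi\|\le n\omega-\operatorname{Tr}\tilde C.$$

Condition on $X_u=x_u$. Duncan's formula [18] states that $\frac12\int_0^s\mathbb E\operatorname{Tr}\tilde C$ equals the mutual information between $X$ and $\xi_s$. This information is $h(U+s^{-1/2}N)-h(s^{-1/2}N)$, where $U=P\Gamma^{-1/2}X$, $N$ is an independent standard Gaussian vector on the range of $P$, and $h$ is the differential entropy there.

The density of $U$ is bounded, and convolution does not increase its supremum. The information is therefore at least $\frac n2\log s-O(1)$. Since $\int_0^s\omega\le\log(1+s)+b$, we obtain

$$\mathbb E\int_0^\infty\big(n\omega-\operatorname{Tr}\tilde C\big)\,ds<\infty.$$

Thus $\Psi$ converges almost surely. The rows of $M_u$ indexed by $u$ are constant in $s$, so those of $J_u$ vanish. □

## Appendix B. Proof of Theorem 1

**Part (ii).** Lemma 1 gives $J_u\Gamma J_u^T\preceq e^{2b}(1+t)^{-2}\Gamma$. The matrix $J_u$ does not depend on $j$, so (2) can be inserted into (4):

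$$\sum_{j\notin u}W_{u,j}\preceq2\eta e^{2b}\int_0^\infty(1+t)^{-3/2}dt\;\Gamma=\Lambda\Gamma.$$

Let $\Pi_u$ set the coordinates in $u$ to zero. Since $\Pi_uJ_u=J_u$, the same sum is at most $\Lambda\Pi_u\Gamma\Pi_u$. Hence

$$\sum_jW_j\preceq\Lambda\sum_{u\ne[d]}p_u\Pi_u\Gamma\Pi_u.$$

The $(k,l)$ entry of the last sum is $\Gamma_{kl}\sum_{u\not\ni k,l}p_u$. The coefficient equals $1$ if $k=l$. Otherwise it is the probability that $l$ follows $k$, which is $1/2$. This proves (ii).

**Part (iii).** By the law of total variance, $\mathbb EK_{u,j}=\mathbb EC_u-\mathbb EC_{u\cup j}$, with all terms evaluated at $(t,\xi_t)$. Telescoping along a random order gives

$$\sum_j\sum_{u\not\ni j}p_u\,\mathbb EK_{u,j}=\mathbb EC_\emptyset\preceq\frac{1+b}{1+t}\,\Gamma.$$

Moreover, $\operatorname{Tr}(\Gamma^{-1}J_uK_{u,j}J_u^T)\le e^{2b}(1+t)^{-2}\operatorname{Tr}(\Gamma^{-1}K_{u,j})$. Integrating as in (4) proves (iii).

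**Part (i).** Cut-off and mollification approximate any smooth model, together with its gradient, in $L^2(\mu)$. Both sides of the inequality are continuous under this approximation, because $W_{u,j}$ is bounded. We may therefore assume $f\in C_c^\infty$. Put $v=u\cup j$.

*Step 1: a comparison variable.* The vector $R_u(X_u,B)$ is a function of $(X_u,B)$. Conditional expectation minimizes the mean squared error, so

$$\sigma^{tot}_{u,j}\le\mathbb E\Big[\big(f(R_v(X_v,B))-f(R_u(X_u,B))\big)^2\Big].\tag{6}$$

*Step 2: switching the drift.* Let $Y$ solve (3) with the drift $m_v(X_v,\cdot,\cdot)$. Let $\varphi_{t,s}$ be the flow from time $t$ to time $s$ of the equation with drift $m_u(X_u,\cdot,\cdot)$ and the same $B$. Thus $\varphi_{t,s}(Y_t)$ uses $X_j$ until time $t$ and ignores it afterwards. Put

$$D_t:=m_v(X_v,t,Y_t)-m_u(X_u,t,Y_t).$$

After $B$ is subtracted, both equations are ordinary differential equations whose coefficients are continuous in time and $C^1$ in space. The Alekseev–Gröbner formula gives

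$$\frac d{dt}\varphi_{t,s}(Y_t)=\nabla\varphi_{t,s}(Y_t)\,D_t.$$

Consequently,

$$f\Big(\frac{Y_s}s\Big)-f\Big(\frac{\varphi_{0,s}(0)}s\Big)=\int_0^sH_{t,s}^TD_t\,dt,\qquad H_{t,s}:=\frac1s\nabla\varphi_{t,s}(Y_t)^T\,\nabla f\Big(\frac{\varphi_{t,s}(Y_t)}s\Big).\tag{7}$$

*Step 3: the law of the integrand.* Fix $t\le s$. By Section 2.3, $(X_v,Y_t)\stackrel d=(X_v,\xi_t)$. Since $m_v(X_v,t,\xi_t)=\mathbb E[X\mid X_v,\xi_t]$, and likewise for $u$, it follows that

$$\mathbb E[D_tD_t^T\mid X_u,Y_t]=K_{u,j}(X_u,t,Y_t).$$

The vector $H_{t,s}$ is a function of $(X_u,Y_t)$ and of the increments of $B$ after time $t$. These increments are independent of $(X_v,Y_t)$. So $H_{t,s}$ and $D_t$ are conditionally independent given $(X_u,Y_t)$, and

$$\mathbb E\big[(H_{t,s}^TD_t)^2\big]=\mathbb E\big[H_{t,s}^TK_{u,j}(X_u,t,Y_t)H_{t,s}\big].$$

The process $\xi$ also solves the equation with drift $m_u$, driven by a Brownian motion whose increments after $t$ are independent of $(X_u,\xi_t)$. Therefore

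$$\big(X_u,Y_t,\varphi_{t,s}(Y_t),\nabla\varphi_{t,s}(Y_t)\big)\stackrel d=\big(X_u,\xi_t,\xi_s,M_u(t,s)\big).$$

We conclude that

$$\mathbb E\big[(H_{t,s}^TD_t)^2\big]=\mathbb E\Big[\nabla f\Big(\frac{\xi_s}s\Big)^T\frac{M_u(t,s)}s\,K_{u,j}(X_u,t,\xi_t)\,\frac{M_u(t,s)^T}s\,\nabla f\Big(\frac{\xi_s}s\Big)\Big].\tag{8}$$

*Step 4: integration.* Since $\int_0^\infty\frac12(1+t)^{-3/2}dt=1$, the Cauchy–Schwarz inequality bounds the second moment of (7) by

$$2\int_0^s(1+t)^{3/2}\,\mathbb E\big[(H_{t,s}^TD_t)^2\big]\,dt.$$

Let $s\to\infty$. The second moment of (7) tends to the right-hand side of (6). For $s\ge1$, Lemma 1 and (A) bound the random variable in (8) by a constant times $(1+t)^{-3}$. Also, $\xi_s/s\to X$ and $M_u(t,s)/s\to J_u(t)$. By dominated convergence, the integral tends to $\mathbb E[\nabla f^TW_{u,j}\nabla f]$.

Averaging over $u$ and using (1) completes the proof. □

## Appendix C. Proof of Theorem 2

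Fix a tilted law $\nu$ of level $(u,t)$. Expectations and norms are taken under $\nu$, and indices range over $[d]\setminus u$. Suppose that all centred square-integrable functions $h_j(X_j)$ satisfy

$$\Big\|\sum_jh_j\Big\|_2^2\le\kappa\sum_j\|h_j\|_2^2.\tag{9}$$

Take for $h_j$ the centred version of $\mathbb E[\theta^TX\mid X_j]$. Then

$$\sum_j\|h_j\|_2^2=\operatorname{Cov}\Big(\theta^TX,\sum_jh_j\Big)\le\Big(\theta^TC_u\theta\cdot\kappa\sum_j\|h_j\|_2^2\Big)^{1/2}.$$

So (9) implies $\sum_jK_{u,j}\preceq\kappa C_u$.

**Case (a).** Inequality (9) is closely related to known spectral gap bounds for the Gibbs sampler [19]. We give a direct proof by the Bochner method, in the spirit of [20].

Write $\nu=e^{-U}$. The matrix $\nabla^2U$ is a principal submatrix of $\nabla^2V$ plus $\alpha tI$. Since $\kappa\ge1$, we still have $\operatorname{diag}\nabla^2U\preceq\kappa\nabla^2U$.

For $w\in C_c^\infty$, let $L_jw=\partial_{jj}w-\partial_jU\,\partial_jw$ and $L=\sum_jL_j$. Integration by parts gives

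$$\|L_jw\|_2^2=\mathbb E\big[(\partial_{jj}w)^2+\partial_{jj}U\,(\partial_jw)^2\big],\qquad\|Lw\|_2^2=\mathbb E\Big[\sum_{k,l}(\partial_{kl}w)^2+\nabla w^T\nabla^2U\,\nabla w\Big].$$

Hence $\sum_j\|L_jw\|_2^2\le\kappa\|Lw\|_2^2$. The function $L_jw$ is orthogonal to every function that does not depend on $x_j$. Therefore

$$\mathbb E\Big[Lw\sum_jh_j\Big]=\sum_j\mathbb E[h_jL_jw]\le\Big(\kappa\sum_j\|h_j\|_2^2\Big)^{1/2}\|Lw\|_2.$$

The functions $Lw$ are dense among the centred functions of $L^2(\nu)$ [21]. This gives (9), and thus $\eta\le\kappa$.

**Case (b).** The law $\nu$ has the same form as $\rho$. Add the variable $X_0:=-\sum_{k\notin u}X_k$, put $\theta_0=0$, and let the indices include $0$. The extended vector is distributed as independent log-concave variables conditioned to have sum zero.

Efron's theorem [22] states that the conditional mean of one of several independent log-concave variables, given their sum, is non-decreasing in that sum. So $a_k(x):=\mathbb E[X_k\mid X_j=x]$ is non-increasing for $k\ne j$. Also, $\sum_{k\ne j}a_k(x)=-x$. For $x\ne x'$, the numbers

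$$w_k:=-\frac{a_k(x)-a_k(x')}{x-x'},\qquad k\ne j,$$

are thus non-negative with sum one. With $h_j(x)=\mathbb E[\theta^TX\mid X_j=x]$, Jensen's inequality gives

$$\big(h_j(x)-h_j(x')\big)^2=(x-x')^2\Big(\sum_{k\ne j}w_k(\theta_j-\theta_k)\Big)^2\le(x-x')^2\sum_{k\ne j}w_k(\theta_j-\theta_k)^2.$$

Average over two independent copies of $X_j$, and sum over $j$:

$$\sum_j\mathbb V[h_j]\le-\sum_{j,k}(\theta_j-\theta_k)^2\operatorname{Cov}(X_j,X_k)=2\,\theta^TC_u\theta.$$

The equality holds because the rows of the extended covariance matrix sum to zero. Hence $\eta\le2$.

**Case (c).** The law $\nu$ is a mixture, over a reweighted law of $A$, of independent Gaussian coordinates with means $(A_k+y_k)/(1+t)$ and variance $\sigma^2/(1+t)$. This gives (A) with $b=R^2/\sigma^2$.

Let $d_j(A)$ be the $\chi^2$-divergence of the law of $X_j$ given $A$ from its marginal law. Let $A'$ be an independent copy of $A$. Convexity of the divergence and superadditivity of $e^x-1$ on $[0,\infty)$ give

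$$\sum_jd_j(A)\le\mathbb E_{A'}\sum_j\big(e^{(A_j-A'_j)^2/\sigma^2}-1\big)\le e^{4b}-1.$$

For centred $h_j$, we have $|\mathbb E[h_j\mid A]|\le\|h_j\|_2\,d_j(A)^{1/2}$. Conditional independence then yields

$$\Big\|\sum_jh_j\Big\|_2^2\le\sum_j\|h_j\|_2^2+\mathbb E\Big[\Big(\sum_j\mathbb E[h_j\mid A]\Big)^2\Big]\le e^{4b}\sum_j\|h_j\|_2^2.$$

This is (9) with $\kappa=e^{4b}$. Since $(1+t)\omega(t)\le1+b$, the claim follows. □

## Appendix D. Proof of Theorem 3

Let $\gamma$ denote the standard Gaussian density in any dimension, and $\Phi$ the standard normal distribution function. Both examples have a density $\gamma\,(1+\epsilon G)$, where $\int G\gamma=0$, $|G|\le1$, and $|\nabla G|,\|\nabla^2G\|\le C$. Such a density belongs to $\mathcal C$ when $\epsilon\le1/16$ is a small enough absolute constant.

Fix two $C^\infty$ functions on $\mathbb R$:

- $\zeta\ge0$ vanishes on $(-\infty,0]$, is at least $1$ on $[1,\infty)$, and has a bounded second derivative. Taylor's formula gives $\zeta'^2\le C\zeta$.
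- $g\ge0$ is supported in $[1,2]$, and $\int g^2\gamma=1$.

**Part (a).** The inputs are $X_0$, $A=(A_1,\dots,A_r)$, and $T_s$ for $s\in\{-1,1\}^r$. Take a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1/2,\infty)$. Put

$$\phi_s(a):=\phi\Big(\sum_i\zeta(1-s_ia_i)\Big),\qquad G:=\sin x_0\sum_s\phi_s(a)\sin\tau_s,\qquad f_s:=\sin x_0\prod_ig(s_ia_i).$$

The functions $\phi_s$ are supported in disjoint open orthants. On the support of $\phi_s$, we have $\sum_i\zeta'(1-s_ia_i)^2\le C$. Hence $G$ has the required bounds.

The vector $(X_0,A)$ is standard Gaussian, so the first property follows from sign symmetry. Moreover, $\Sigma=c_0:=\mathbb E\sin^2X_0$ and $\mathbb E|\nabla f_s|^2\le Cr$.

The vector $(A,T)$ is also standard Gaussian. On the support of $f_s$, we have $\phi_s=1$, and the other $\phi_{s'}$ vanish. So for every $v\subseteq\{-1,1\}^r$,

$$\mathbb E[f_s\mid A,T_v]=\epsilon c_0\,\mathbf 1_{\{s\in v\}}\sin T_s\prod_ig(s_iA_i).$$

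Adding $T_s$ thus raises the explained variance by $\epsilon^2c_0^3$ whenever $T_s$ comes after all the $A_i$ and before $X_0$. This event has probability $1/((r+1)(r+2))$, and all the other increments are non-negative. The Shapley effect of $T_s$ is therefore at least $c/r^2$.

**Part (b).** The inputs are $T_1,\dots,T_n,A_1,\dots,A_{n^2}$, labelled in this order. Put $y_k=\zeta(\tau_k)$, $q_k=y_1+\dots+y_k$ with $q_0=0$, and

$$F(\tau):=\sum_{k=1}^n(-1)^k\big(e^{-q_{k-1}}-e^{-q_k}\big),\qquad G:=F(\tau)\sin\Big(\frac1n\sum_ia_i\Big).$$

We have $|F|\le1$ and $|\partial F/\partial y_k|\le2e^{-q_k}$. For $l\le k$, we also have $\partial^2F/\partial y_l\partial y_k=-\partial F/\partial y_k$. Since $\sum_ky_ke^{-q_k}\le1$, the vector with entries $w_k=|\zeta'(\tau_k)|e^{-q_k/2}$ has norm at most $C$. The gradient and Hessian of $F$ in $\tau$ are dominated entrywise by $2w$ and $2ww^T+CI$. So $G$ has the required bounds.

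Consider the complex-valued function

$$h(\tau):=\prod_kg(-\tau_k)\,\exp\Big(\mathrm i\sum_k(-1)^k\log\Phi(\tau_k)\Big).$$

It satisfies $\mathbb E|h|^2\le3/2$ and $\mathbb E|\nabla h|^2\le Cn$.

Fix $(u,j)$ with $X_j$ one of the $A_i$. Let $k_1<\dots<k_m$ be the labels of the $T_k$ outside $u$. We may suppose that the $T_k$ in $u$ are negative, since $h$ vanishes otherwise. Given $X_{u\cup j}$, the free $T_k$ have a density proportional to $\gamma\,(1+\lambda F)$, where

$$\lambda=\epsilon e^{-z/2}\sin(S_u+X_j/n).$$

Here $S_u$ is $1/n$ times the sum of the $A_i$ in $u$, and $z\in[0,1]$ is the proportion of the $A_i$ outside $u\cup j$.

Let $\varpi=1-\int e^{-\zeta}\gamma\in(0,1)$. Let $c_i$ be the Gaussian mean of $F$ given that $\tau_{k_1},\dots,\tau_{k_{i-1}}$ are negative. Then $|c_i|\le1$, $c_{m+1}=0$, and

$$c_i=\varpi(-1)^{k_i}+(1-\varpi)c_{i+1}.$$

When all the generated $T_k$ are negative, the Rosenblatt DM with uniform innovations $U_i$ gives

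$$\Phi(T_{k_i})=U_i\,\frac{1+\lambda c_i}{1+\lambda c_{i+1}}.$$

The phase of $h$ is then a term free of $X_j$ plus a function $\vartheta(\lambda)$, with

$$\vartheta'(\lambda)=\sum_{i=1}^m\frac{\varpi\big(1-(-1)^{k_i}c_{i+1}\big)}{(1+\lambda c_i)(1+\lambda c_{i+1})}.$$

Each numerator lies in $[0,2]$, and it is at least $2\varpi^2$ when $k_{i+1}=k_i+1$. Let $N_u$ count the pairs $\{2l-1,2l\}\subseteq[n]$ that are disjoint from $u$. Then $cN_u\le\vartheta'\le8n$.

Replace $X_j$ by a copy $X'_j$ that is conditionally independent given $X_u$, and keep the innovations $U_i$. Write $h'$ and $\lambda'$ for the new values. Then

$$|h-h'|\ge|h|\,\big|\sin\big(\vartheta(\lambda)-\vartheta(\lambda')\big)\big|.$$

This is immediate if $h$ or $h'$ vanishes. Otherwise it follows from the formula for the phases.

On the event $\{|S_u|\le1/2,\ |X_j|\le1,\ |X'_j|\le1\}$, we have

$$c\,\frac{N_u}n\,|X_j-X'_j|\le|\vartheta(\lambda)-\vartheta(\lambda')|\le16\epsilon\le1.$$

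The density of $(X,X'_j)$ is at least $\gamma/6$. Under $\gamma$, the variable $|h|^2$ has mean one and is independent of $(A,X'_j)$. Therefore

$$\sigma^{tot}_{u,j}(\operatorname{Re}h)+\sigma^{tot}_{u,j}(\operatorname{Im}h)=\tfrac12\,\mathbb E|h-h'|^2\ge c\,(N_u/n)^2.$$

In a random order, $j$ precedes both members of a given pair with probability $1/3$. So $\sum_{u\not\ni j}p_uN_u=n/6$, and Jensen's inequality gives $\sum_{u\not\ni j}p_u(N_u/n)^2\ge1/36$.

The construction is symmetric in the $A_i$. Hence one model $f\in\{\operatorname{Re}h,\operatorname{Im}h\}$ satisfies $\Sigma\,DS^{\mathrm{Ros}}_{T_j}\ge c$ for all $n^2$ of them. Since $DS^{\mathrm{Ros}}_{T_j}\le1$, we get $c\le\Sigma\le3/2$. It follows that $DS^{\mathrm{Ros}}_{T_j}\ge c$ and $\mathbb E|\nabla f|^2/\Sigma\le Cn$. The bounds $U\!B_j$ of these $n^2$ inputs are equal by symmetry, so (5) gives $U\!B_j\le C/n$. □

## References

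[1] M. Lamboni, Sharp inequalities between variance-based dependent sensitivity indices and Shapley effects: upper-bounds, arXiv:2605.28406 (2026).

[2] A. B. Owen, Sobol' indices and Shapley value, SIAM/ASA J. Uncertain. Quantif. 2 (2014).

[3] I. M. Sobol', S. Kucherenko, Derivative based global sensitivity measures and their link with global sensitivity indices, Math. Comput. Simul. 79 (2009).

[4] M. Lamboni, B. Iooss, A.-L. Popelin, F. Gamboa, Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests, Math. Comput. Simul. 87 (2013).

[5] O. Roustant, F. Barthe, B. Iooss, Poincaré inequalities on intervals – application to sensitivity analysis, Electron. J. Stat. 11 (2017).

[6] A. B. Owen, C. Prieur, On Shapley value for measuring importance of dependent inputs, SIAM/ASA J. Uncertain. Quantif. 5 (2017).

[7] B. Iooss, C. Prieur, Shapley effects for sensitivity analysis with correlated inputs, Int. J. Uncertain. Quantif. 9 (2019).

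[8] M. Hirono, T. Goda, Coupled unbiased MCMC for estimating Shapley effects under dependent inputs, arXiv:2610.36690 (2026).

[9] D. Heredia, On weighted Poincaré inequalities for multivariate Liouville distributions – Application to global sensitivity analysis, arXiv:2605.30979 (2026).

[10] O. Zahm, P. Constantine, C. Prieur, Y. Marzouk, Gradient-based dimension reduction of multivariate vector-valued functions, SIAM J. Sci. Comput. 42 (2020).

[11] H. Föllmer, An entropy approach to the time reversal of diffusion processes, Lect. Notes Control Inf. Sci. 69 (1985).

[12] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

[13] T. Alberts, Y. Xu, Q. Ye, Joint stochastic localization and applications, arXiv:2505.13410 (2025).

[14] D. Mikulincer, Y. Shenfeld, The Brownian transport map, Probab. Theory Relat. Fields 190 (2024).

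[15] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[16] N. Anari, K. Liu, S. Oveis Gharan, Spectral independence in high-dimensional expanders and applications to the hardcore model, FOCS (2020).

[17] R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I, Springer, 2001, Chapter 7.

[18] T. E. Duncan, On the calculation of mutual information, SIAM J. Appl. Math. 19 (1970).

[19] F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858 (2024).

[20] F. Barthe, B. Klartag, Spectral gaps, symmetries and log-concave perturbations, Bull. Hellenic Math. Soc. 64 (2020).

[21] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, J. Funct. Anal. 214 (2004).

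[22] B. Efron, Increasing properties of Pólya frequency functions, Ann. Math. Statist. 36 (1965).
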